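\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\POF}{\mathrm{POF}}
\newcommand{\nsw}{\widehat{sw}}

\title{\bf Linear Inapproximability of the Egalitarian Price of\\ Core Fairness in Budget Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisible budget is to be split among projects according to the approval ballots of $n$ agents. Tang, Wang and Zhang showed that requiring the core can reduce the egalitarian social welfare to a $\Theta(1/n)$ fraction of the optimum, and that the Nash rule always attains a fraction of this order. We ask whether a rule can do better on instances where the core has no price at all. We prove that, when the number of projects is part of the input, it is $\Sigma_2^p$-hard to distinguish instances whose core contains an egalitarian optimum from instances in which every core distribution attains only an $O(1/n)$ fraction of the optimum. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time core-selecting rule improves the order of the Nash guarantee, even on instances of the first kind. If the budgets of coalitions are scaled by $1-\varepsilon$, where $\varepsilon=n^{-\delta}$ for a fixed rational $\delta\in(0,1]$, then the best polynomial-time guarantee on these instances is $\Theta(\varepsilon)$, under the same assumption.
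\end{abstract}

\section{Introduction}

Consider a community that has one unit of money and a list of public projects. Every member names the projects she approves, and her utility is the amount spent on them. A planner may have two aims. One is to make the worst-off member as well off as possible, that is, to maximize the egalitarian social welfare. The other is to give each group an influence that matches its size.

Tang, Wang and Zhang \cite{TWZ} measured the conflict between these aims. The \emph{price of fairness} of an instance is the largest fraction of the optimal welfare that a fair distribution attains. For five group fairness axioms they proved that the worst-case price lies between $\frac2n-\frac1{n^2}$ and $\frac2n$. These bounds leave little room for improvement in the worst case.

A planner, however, faces one particular instance, and its price may be far from the worst case. There are instances with two projects in which an optimal distribution lies in the core, while the Nash rule attains only a $\frac4{n+2}$ fraction of the optimum (Proposition~\ref{prop:nash}). Here the loss is due to the rule and not to the axiom. This paper asks how much of such avoidable loss an efficient rule can remove.

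\smallskip\noindent\textbf{Fairness axioms.}
Our main subject is \emph{Core Fair Share (CFS)}: no group should be able to make all its members better off using only its proportional part of the budget. For comparison we also treat the other axioms of \cite{TWZ}, namely Individual, Unanimous, Group and Average Fair Share (IFS, UFS, GFS, AFS) and implementability (IMP). The relaxation $\varepsilon$-CFS gives each group only $1-\varepsilon$ times its proportional part.

\smallskip\noindent\textbf{Voting rules.}
The rule EGAL maximizes the minimum utility and can violate CFS. The rule NASH maximizes the product of the utilities and satisfies CFS. Our lower bound applies to all polynomial-time rules that satisfy CFS or $n^{-\delta}$-CFS.

\subsection{Our results}

Section~\ref{sec:axioms} concerns the price of fairness of a given instance. For five of the six axioms it is the value of a linear program. For CFS we prove that it is $\Sigma_2^p$-hard to tell whether the price is $1$ or less than $C/n$, where $C$ is an absolute constant. Since the price always lies in $[\frac1n,1]$, this gap is the largest possible up to the value of $C$. The hard instances use only approval ballots, and their optimal welfare is a fixed positive constant. Their number of projects is unbounded, and we make no attempt to optimize $C$.

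\begin{table}[htbp]
\centering
\caption{Computing the price of fairness of a given instance.}
\smallskip
\begin{tabular}{c|c|c}
\hline
Fairness axioms & IFS, UFS, GFS, IMP, AFS & CFS\\
\hline
Is the price at least $\rho$? & polynomial time & $\Sigma_2^p$-complete\\
Is it $1$, or less than $C/n$? & polynomial time & $\Sigma_2^p$-hard\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:rules} concerns voting rules on the instances whose price of CFS is $1$. A rule with unlimited running time can satisfy CFS everywhere and be optimal on all these instances. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time CFS rule guarantees only $O(1/n)$ on them. For $\varepsilon=n^{-\delta}$ and under the same assumption, the best that an efficient $\varepsilon$-CFS rule can guarantee, up to a constant factor, is what it gets by setting aside about $\varepsilon$ of the budget for EGAL. An NP oracle, such as an integer programming solver, does not help unless the polynomial hierarchy collapses.

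\begin{table}[htbp]
\centering
\caption{Guarantees on instances whose price of CFS is $1$. Here $\delta\in(0,1]$ is a fixed rational. The starred bound assumes $\mathrm P\ne\mathrm{NP}$ and holds for infinitely many $n$.}
\smallskip
\begin{tabular}{c|c|c|c}
\hline
Voting rules & best CFS rule & NASH & best polynomial-time $n^{-\delta}$-CFS rule\\
\hline
Lower bounds & $1$ & $\frac2n-\frac1{n^2}$ \cite{TWZ} & $n^{-\delta}/4$\\[2pt]
Upper bounds & $1$ & $\frac4{n+2}$ ($n$ even) & $Cn^{-\delta}$ $(*)$\\[2pt]
\hline
\end{tabular}
\end{table}

\subsection{Related work}

The model goes back to Bogomolnaia, Moulin and Stong \cite{BMS}, and its fairness axioms are developed by Aziz, Bogomolnaia and Moulin \cite{ABM}. Michorzewski, Peters and Skowron \cite{MPS} bound the worst-case price of fairness for utilitarian welfare, and Tang \emph{et al.} \cite{TWZ} do so for egalitarian welfare.

Finding \emph{some} approximate core distribution is easy for linear utilities, since one can maximize the Nash product; see Fain, Goel and Munagala \cite{FGM} and Kroer and Peters \cite{KP}. Pyne and Verma \cite{PV} prove conditional hardness of this search problem for non-separable concave utilities.

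The closest work is by Mart\'inez Mori and Toriello \cite{MT}. For a class of games that contains our model, they show that the core is a finite union of polytopes and give a cutting plane algorithm for optimizing welfare over it. They also prove that testing whether a given outcome is in the core is coNP-complete for nonnegative linear utilities. Munagala, Shen and Wang \cite{MSW} show that it is hard to approximate how far a given committee is from the core. Hardness of testing a given outcome does not exclude a rule that finds a good outcome of its own choice. To our knowledge, no earlier result gives $\Sigma_2^p$-hardness or inapproximability of egalitarian welfare over the core in this model.

The overall pattern of our reduction, in which poor stable outcomes always exist and good ones encode solutions of a formula, is known for Nash equilibria from Conitzer and Sandholm \cite{CS}, following Gilboa and Zemel \cite{GZ}. The construction itself is different.

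\section{Preliminaries}

An instance $I$ consists of a set $N$ of $n\ge2$ agents, a set $P$ of projects, and a nonempty approval set $A_i\subseteq P$ for each $i\in N$. All agents are listed explicitly in the input. Let $N(p)$ be the set of agents who approve $p$.

An \emph{allocation} is a vector $\x\in\mathbb R_{\ge0}^P$. Its total is $|\x|$, and it gives agent $i$ the utility $u_i(\x)=\sum_{p\in A_i}x(p)$. A \emph{distribution} is an allocation with total $1$. We write $sw(I,\x)=\min_iu_i(\x)$, let $sw^*(I)$ be its maximum over distributions, and put $\nsw(I,\x)=sw(I,\x)/sw^*(I)$. A distribution $\x$ satisfies
\begin{itemize}
\item IFS if every utility is at least $1/n$;
\item UFS if the members of any set $S$ of agents with identical approval sets have utility at least $|S|/n$;
\item GFS if, for every $S\subseteq N$, at least $|S|/n$ is spent on $\bigcup_{i\in S}A_i$;
\item IMP if $\x$ is the average of $n$ distributions, the $i$th of which is supported on $A_i$;
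\item AFS if $\sum_{i\in S}u_i(\x)\ge|S|^2/n$ for every project $p$ and every $S\subseteq N(p)$;
\item $\varepsilon$-CFS, for $0\le\varepsilon<1$, if there are no nonempty $S\subseteq N$ and allocation $\z$ with $|\z|=(1-\varepsilon)|S|/n$ and $u_i(\z)>u_i(\x)$ for all $i\in S$.
\end{itemize}
CFS means $0$-CFS, and it implies $\varepsilon$-CFS for every $\varepsilon$. The \emph{strong form} of CFS also forbids deviations in which all members of $S$ weakly gain and at least one strictly gains.

For an axiom X, let $\POF_{\rm X}(I)$ be the supremum of $\nsw(I,\x)$ over the distributions that satisfy X. NASH satisfies all six axioms, and each of them implies IFS (see \cite{ABM,TWZ}). Hence $\POF_{\rm X}(I)\in[\frac1n,1]$.

The \emph{cost} of an allocation $\x$ for a group $S$ is
\[
\cost_S(\x)=\min\{|\z| : \z\ge0,\ u_i(\z)\ge u_i(\x)\text{ for all }i\in S\}.
\]

\begin{proposition}\label{prop:cost}
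A nonempty group $S$ has an allocation of total $s>0$ that all its members strictly prefer to $\x$ if and only if $\cost_S(\x)<s$.
\end{proposition}
\begin{proof}
A strictly preferred allocation can be scaled down slightly. Conversely, take an allocation attaining the cost and spread the remaining money over all projects.
\end{proof}

In the constructions it is convenient to give every agent one unit of money. We call an allocation $\x$ \emph{$\eta$-stable} if its total equals the number of agents and $\cost_S(\x)\ge|S|-\eta$ for all groups $S$. \emph{Stable} means $0$-stable.

We first record two upper bounds on the complexity.

\begin{proposition}
The prices of IFS, UFS, GFS, IMP and AFS of a given instance can be computed in polynomial time.
\end{proposition}
\begin{proof}
In each case we maximize the minimum utility over a polytope. For IFS, UFS and IMP the definition gives a linear program of polynomial size. GFS is Hall's condition for sending $1/n$ from each agent to her approved projects with capacities $\x$, so it is equivalent to IMP, as is known \cite{BBGPSS}. For AFS, a violated constraint can be found by sorting each $N(p)$ by utility and checking all initial segments, so the ellipsoid method applies.
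\end{proof}

\begin{proposition}\label{prop:member}
Given $I$ and a rational $\rho$, deciding whether $\POF_{\rm CFS}(I)\ge\rho$ is in $\Sigma_2^p$.
\end{proposition}
\begin{proof}
By duality, $\cost_S(\x)$ is the maximum of $\sum_{i\in S}\lambda_iu_i(\x)$ over the vertices $\lambda$ of the polytope
\[
\Big\{\lambda\in\mathbb R^S_{\ge0}:\sum_{i\in S\cap N(p)}\lambda_i\le1\text{ for all }p\in P\Big\}.
\]
Choosing one vertex for each $S$ in all possible ways expresses the set of CFS distributions as a finite union of polytopes (compare \cite{MT}). In particular, the supremum defining the price is attained. Every defining inequality has polynomial bit size. This remains true after adding the constraints $u_i(\x)\ge\rho\cdot sw^*(I)$, so a suitable $\x$, if one exists, can be taken to be a vertex of polynomial bit size. Guess $\x$, and verify for all $S$ that $\cost_S(\x)\ge|S|/n$ by linear programming.
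\end{proof}

\section{Hardness for fairness axioms}\label{sec:axioms}

Throughout, $C=10^7$.

\begin{theorem}\label{thm:main}
Fix a rational $\delta\in(0,1]$. Among instances $I$ with $sw^*(I)=\frac1{500}$ and $Cn^{-\delta}<1$, it is $\Sigma_2^p$-hard to distinguish the following two cases.
\begin{itemize}
\item[(a)] Some optimal distribution satisfies CFS, even in the strong form.
\item[(b)] Every $n^{-\delta}$-CFS distribution $\x$ has $\nsw(I,\x)<Cn^{-\delta}$.
\end{itemize}
\end{theorem}

Let $\varphi$ be a CNF formula with one to three literals per clause, whose variables are divided into \emph{outer} and \emph{inner} ones. Call $\varphi$ \emph{positive} if some assignment of the outer variables cannot be extended to a satisfying assignment, and \emph{negative} otherwise. Deciding whether $\varphi$ is positive is $\Sigma_2^p$-complete \cite{Sto,Wra}.

We reduce from this problem in three stages. The first encodes $\varphi$ in the question whether a stable allocation can spend prescribed amounts on two prescribed sets of projects. The second makes these amounts compulsory, up to a small error, unless one of three special projects receives almost nothing. The third adds agents who depend on the special projects.

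\medskip\noindent\textbf{Stage 1: encoding the formula.}
Let $\varphi$ have $\nu\ge3$ variables. Add the clause $v\vee\neg v$ for each of them, and repeat clauses until the number $r$ of clauses is at least $17$. Note that $r\ge\nu$. Add \emph{dummy} outer variables, which occur in no clause and are not counted in $\nu$, until there are exactly $h=6r$ outer variables. Fix a set $H$ of six outer variables, and put
\[
\tau=(r+4)(\nu+1)+2h+2\nu,\qquad M=h\tau .
\]

The instance $J$ has the following projects: a project $b$; a project $e_\ell$ for each outer literal $\ell$; a project $w_v$ for each outer variable $v$; and a project $g_{c,\ell}$ for each clause $c$ and literal $\ell\in c$. Its agents are as follows.
\begin{itemize}
\item A group $G$ approves everything except $b$.
\item A group $F$ of $\nu-2$ agents approves the $e$-projects and the $w$-projects.
\item For each clause $c$, a group $Q_c$ of $\nu+1$ agents approves everything except $b$, the projects $g_{c,\ell}$ with $\ell\in c$, and the projects $e_v,e_{\neg v}$ with $v\in H$. Let $Q=\bigcup_cQ_c$.
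\item For each literal $\ell$ of each variable $v$ there is one \emph{literal agent} $a_\ell$. She approves $b$. If $v$ is outer, she also approves $e_\ell$ and $w_v$. If $v$ is not a dummy, she also approves every $g_{c,\ell'}$ with $\ell'\ne\ell$.
\item The remaining \emph{padding agents} approve everything.
\end{itemize}
The members of $Q$ and the literal agents together number at most $\tau$. We choose $|G|$ so that $|G|+|F|+|Q|=M-1$, and the number of padding agents so that $J$ has $2M-\tau+1$ agents.

An allocation in $J$ is \emph{conforming} if it spends $M-\tau+1$ on $b$, a total of $M$ on the $e$-projects, and nothing else. An assignment $\alpha$ of the outer variables defines a conforming allocation $\y^\alpha$, which spends $\tau$ on $e_\ell$ for each true literal $\ell$. Apart from the padding agents, its utilities are
\begin{center}
\begin{tabular}{c|c|c|c}
$G\cup F$ & $Q$ & agents of true outer literals & other literal agents\\
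\hline
$M$ & $M-6\tau$ & $M+1$ & $M-\tau+1$
\end{tabular}
\end{center}
In particular, every agent has utility at least $M/2$.

\begin{lemma}\label{lem:Jyes}
If $\alpha$ has no satisfying extension, then $\y^\alpha$ is stable.
\end{lemma}
\begin{proof}
Suppose that all members of a nonempty group $S$ strictly prefer an allocation $\z$ of total $s=|S|$. No padding agent is in $S$, so $M-6\tau<s\le M+\tau$. Say that agent $i$ \emph{misses} the amount $s-u_i(\z)$. Each member of $S$ misses less than $7\tau$, and $21\tau\le M-6\tau<s$. Therefore
\begin{equation}\label{eq:three}
\text{any three members of $S$ approve a common project.}
\end{equation}
Since $s>\tau$, the group contains a member of $G\cup F$. Thus $s\ge M+1$, and $S$ contains at least two literal agents.

Suppose first that all literal agents in $S$ belong to one variable $v$. Then $s=M+1$ and $S=G\cup F\cup Q\cup\{a_v,a_{\neg v}\}$. If $v$ is outer, one of $a_v,a_{\neg v}$ already has utility $M+1$ and cannot gain. If $v$ is inner, $a_v$ shares no project with the members of $F$, contrary to \eqref{eq:three}.

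Hence $S$ contains literal agents $a,a'$ of different variables. Two such agents share no $e$-project and no $w$-project. Apply \eqref{eq:three} to any literal agent in $S$, a literal agent of another variable in $S$, and any member of $S\cap(G\cup F)$. Their common project must be a $g$-project. So $S$ contains no member of $F$ and no agent of a dummy variable. If $L\le2\nu$ is the number of literal agents in $S$, then
\begin{equation}\label{eq:count}
M+1\le s\le|G|+|Q|+L=M+1-\nu+L\le M+1+\nu .
\end{equation}
It follows that $S$ meets every $Q_c$, since omitting $\nu+1$ members of $Q$ would give $s\le M$. Choose $q_c\in S\cap Q_c$. By \eqref{eq:count}, each $q_c$ misses less than $6\tau+\nu+1$, and each literal agent in $S$ misses less than $\tau+\nu$.

We claim that no clause $c$ has the agents of all its literals in $S$. Otherwise, consider these at most three agents, the agents $a,a'$, and the agents $q_{c'}$ with $c'\ne c$. Every project is disapproved by one of them: $g_{c,\ell}$ by $a_\ell$, each $e$- or $w$-project by $a$ or $a'$, and each remaining project by some $q_{c'}$. Adding up what they miss gives
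\[
s<(r-1)(6\tau+\nu+1)+5(\tau+\nu)\le M-\tau+(r+4)(\nu+1)\le M,
\]
a contradiction.

Applied to the clauses $v\vee\neg v$, the claim shows that $S$ has at most one literal agent per variable. By \eqref{eq:count}, it has exactly one for each non-dummy variable, and $s=M+1$. Make the literals of these agents false. By the claim, this assignment satisfies $\varphi$. It agrees with $\alpha$, because agents of true outer literals have utility $M+1$ and so are not in $S$. This contradicts the choice of $\alpha$.
\end{proof}

\begin{lemma}\label{lem:Jno}
If $\varphi$ is negative, then for every conforming $\y$ there are a nonempty group $S$ and an allocation $\z$ with $|\z|\le|S|-\frac1{48}$ and $u_i(\z)\ge u_i(\y)+\frac1{48}$ for all $i\in S$.
\end{lemma}
\begin{proof}
Suppose that some outer variable $v$ has $y(e_v),y(e_{\neg v})\le\tau-\frac1{24}$. The group $G\cup F\cup Q\cup\{a_v,a_{\neg v}\}$ has $M+1$ members, all with utility at most $M+1-\frac1{24}$. It can spend $M+1-\frac1{48}$ on $w_v$.

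Otherwise, choose for each outer variable a literal $\ell$ with $y(e_\ell)>\tau-\frac1{24}$, and make it true. The projects of the false literals receive less than $h/24\le\tau-1$ in total. Extend this assignment to one that satisfies $\varphi$. Let $S$ consist of $G$, $Q$ and the $\nu$ agents of false non-dummy literals, so $|S|=M+1$. In each clause $c$ choose a true literal $\ell$, and let $\z$ spend $(M+\frac12)/r$ on $g_{c,\ell}$.

The members of $S\setminus Q$ have utility at most $M$ under $\y$ and $M+\frac12$ under $\z$. The members of $Q$ have at most $M-6\tau+\frac14$ under $\y$, and $(1-\frac1r)(M+\frac12)\ge M-6\tau+\frac13$ under $\z$.
\end{proof}

\noindent\textbf{Stage 2: enforcing the prescribed amounts.}
Let $D$ be a positive multiple of $97$, to be chosen later, and put
\[
U=DM/97,\qquad\sigma=D(\tau-1).
\]
Since $h\ge97$, we have $\sigma\le U$ and $D\le U$. We construct an instance $K$ with the following agents:
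\begin{itemize}
\item a set $R$ of $194U-\sigma$ agents, consisting of $D$ copies of each agent of $J$;
\item groups $Z_0,\dots,Z_5$, where $|Z_0|=3U$ and the others have size $18U$; their union $Z$ has size $93U$;
\item \emph{pivot groups} $V_1,\dots,V_5$, where $V_2,V_3$ have size $4U+\sigma$ and the others have size $4U$;
\item a group $Y$ of size $178U-2\sigma$.
\end{itemize}
There are $n_0=485U-\sigma$ agents, of whom at most $22U$ are pivots. Let $B=R\cup Z$.

Every project of $K$ has a \emph{part}, which determines who in $B$ approves it. The \emph{old parts} are the projects of $J$. They are approved by the members of $R$ as in $J$, and by no one in $Z$. The \emph{new parts} are $f_0,\dots,f_5$, $d$ and $o$. Within $B$, the part $f_k$ is approved exactly by $Z_k$, the part $d$ exactly by $Z$, and the part $o$ by no one.

There are two kinds of projects. Indices of sides and pivot groups are taken modulo $5$.
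\begin{itemize}
\item A \emph{shared project} $(q,j)$ has part $q$ and lies on \emph{side} $j\in\{1,\dots,5\}$. Outside $B$, it is approved by $Y$ and by the three pivot groups other than $V_j$ and $V_{j+1}$. Side $2$ consists of $(b,2)$. Side $4$ consists of all $(e_\ell,4)$. Each side $j\in\{1,3,5\}$ consists of $(o,j)$ and $(f_0,j),\dots,(f_5,j)$.
\item For every part $q$ and every $t\in\{1,\dots,5\}$ there is a \emph{private project} $[q,t]$ with part $q$. Outside $B$, it is approved exactly by $V_t$.
\end{itemize}
Note that $d$ occurs only in private projects. Put $\mu_2=97U-\sigma$, and $\mu_j=97U$ for $j\ne2$. These numbers sum to $n_0$, and the group sizes were chosen so that
\begin{equation}\label{eq:theta}
\theta_t:=|B|+|V_t|=n_0-\mu_{t-1}-\mu_t\ \ge\ 291U-\sigma\qquad(t=1,\dots,5).
\end{equation}

For an outer assignment $\alpha$, define an allocation $\x^\alpha$ as follows. On sides $2$ and $4$ it copies $D\y^\alpha$. On each side $j\in\{1,3,5\}$ it spends $U$ on $(o,j)$ and $(1+6k)U$ on $(f_k,j)$. It funds no private project. Side $j$ then receives exactly $\mu_j$. The members of $Y$, $V_t$ and $Z_k$ have utilities $n_0$, $\theta_t$ and
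\[
(3+18k)U=|Z_0|+\dots+|Z_k|,
\]
respectively. Every agent has utility at least $U$.

\begin{lemma}\label{lem:Kyes}
If $\y^\alpha$ is stable in $J$, then $\x^\alpha$ is stable in $K$.
\end{lemma}
\begin{proof}
Suppose that $|\z|<|S|$ and $u_i(\z)\ge u_i(\x^\alpha)$ for all $i\in S$. Clearly $S\cap Y=\emptyset$.

The set $S\cap R$ contains copies of at least $|S\cap R|/D$ agents of $J$. By stability of $\y^\alpha$, the allocation $\z$ spends at least $|S\cap R|$ on old parts. Considering the largest $k$, if any, such that $S$ meets $Z_k$, we see that $\z$ spends at least $|S\cap Z|$ on new parts. Hence $S\not\subseteq B$, and $S$ contains a pivot. If $S$ meets only one pivot group $V_t$, then $|S|\le\theta_t\le|\z|$, a contradiction.

So $S$ contains pivots from two different groups. Each has utility at least $|B|+4U$ under $\z$, and
\[
|B|+4U\le|\z|<|S|\le|S\cap B|+22U .
\]
This has two consequences. First, $S$ omits fewer than $18U$ members of $B$, so it meets both $Z_4$ and $Z_5$. Second, each of the two pivots misses less than $18U$ of $\z$. No private project is approved by both, so $\z$ spends less than $36U$ on the part $d$. To serve $Z_4$ and $Z_5$, it must therefore spend more than $75U+93U-36U=132U$ on new parts. But the amount available for new parts is at most $|\z|-|S\cap R|<|Z|+22U=115U$.
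\end{proof}

The next lemma is the source of the linear gap. Money on the projects $(o,j)$ makes it wasteful to fund $d$. As long as $d$ is nearly unfunded, however, each group $B\cup V_t$ could save a large amount by switching to it. These five threats determine the spending on all five sides.

\begin{lemma}\label{lem:Kno}
Let $\varphi$ be negative and $0<\eta\le D/720$. Every $\eta$-stable allocation $\x$ of $K$ has $x(o,j)<20\eta$ for some $j\in\{1,3,5\}$.
\end{lemma}
\begin{proof}
Suppose that $x(o,j)\ge20\eta$ for all $j\in\{1,3,5\}$.

\smallskip\noindent\emph{Step 1: less than $15\eta$ is spent on the part $d$.}
Otherwise some $[d,t]$ receives at least $3\eta$. One of the sides $t-1,t$ belongs to $\{1,3,5\}$; call it $j$. Modify $\x$ as follows.
\begin{enumerate}
\item Remove $3\eta$ from $[d,t]$.
\item Move $3\eta$ from $(o,1)$ to each of the six projects $(f_k,1)$.
\item Add $\frac32\eta$ to a project on side $t+1$, and $\frac32\eta$ to a project on side $t+3$.
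\item Remove $\frac32\eta$ from $(o,j)$.
\end{enumerate}
At most $19.5\eta$ is taken from any project with part $o$, so the result is an allocation. We check that nobody loses. No old part loses money, and operation~2 compensates $Z$ for operation~1. Operation~2 does not affect $Y$ or the pivots. The group $V_t$ loses $3\eta$ in operation~1, regains it in operation~3, and is unaffected by operation~4. The other pivot groups and $Y$ are unaffected by operation~1, gain at least $\frac32\eta$ in operation~3, and lose at most $\frac32\eta$ in operation~4. The new total is $n_0-\frac32\eta$, which contradicts $\eta$-stability for the group of all agents.

\smallskip\noindent\emph{Step 2: the members of $V_t$ have utility at least $\theta_t-\eta$.}
Arrange the six groups of $Z$ in nondecreasing order of utility, in positions $0,\dots,5$. The groups in positions $0,\dots,k$ have at least $(3+18k)U$ members in total, and all approve $d$. By $\eta$-stability, the group in position $k$ has utility at least $(3+18k)U-\eta$. Sum this over $k=0,\dots,4$ and use Step~1. The $f$-parts of the five lowest groups receive at least
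\[
195U-5\eta-5\cdot15\eta=195U-80\eta .
\]

Fix $t$, and form an allocation $\z$ from $\x$ as follows. Delete the spending on these five parts, transfer the spending on the sixth $f$-part to the part $d$, and then place all spending on each part $q$ on the project $[q,t]$. No member of $B$ loses, since all of $Z$ now has the utility of its highest group. The members of $V_t$ approve everything that $\z$ funds. Since $U\ge D\ge720\eta$, inequality \eqref{eq:theta} gives
\[
|\z|\le290U-\sigma+80\eta<\theta_t-\eta .
\]
Let $u$ be the utility of the members of $V_t$ under $\x$. Adding money to $[d,t]$ if necessary, we get $\cost_{B\cup V_t}(\x)\le\max\{|\z|,u\}$. This cost is at least $\theta_t-\eta$, so $u\ge\theta_t-\eta$.

\smallskip\noindent\emph{Step 3: the spending on old parts is almost conforming.}
Let $\pi$ be the spending on private projects and $\xi_j$ the spending on side $j$. The utilities of the five pivot groups sum to $3(n_0-\pi)+\pi$, while $\sum_t\theta_t=3n_0$. Step~2 thus gives $\pi\le\frac52\eta$. Since $V_t$ disapproves sides $t-1$ and $t$, Step~2 and \eqref{eq:theta} also give
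\begin{equation}\label{eq:pairs}
\xi_{t-1}+\xi_t\le\mu_{t-1}+\mu_t+\eta\qquad(t=1,\dots,5).
\end{equation}
The four sides other than $j$ form two consecutive pairs, so
\[
\xi_j=n_0-\pi-(\xi_{j+1}+\xi_{j+2})-(\xi_{j+3}+\xi_{j+4})\ge\mu_j-5\eta>0 .
\]
Substituting this back into \eqref{eq:pairs} yields $\xi_j\le\mu_j+6\eta$ for every $j$.

Rescale the spending on sides $2$ and $4$ to the totals $\mu_2$ and $\mu_4$, respectively. Viewed as an allocation in $J$, the result is $D\y$ for a conforming $\y$. Outside these two sides, old parts occur only in private projects. Hence every $i\in R$ has
\[
u_i(\x)\le Du_i(\y)+12\eta+\pi\le Du_i(\y)+15\eta\le Du_i(\y)+D/48 .
\]
Take $S$ and $\z$ from Lemma~\ref{lem:Jno}, and let $S'\subseteq R$ consist of all copies of the members of $S$. Placing $D\z$ on private projects shows that $\cost_{S'}(\x)\le|S'|-D/48<|S'|-\eta$, a contradiction.
\end{proof}

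\noindent\textbf{Stage 3: the worst-off agents.}
The final instance $I$ has projects in $500$ colors. Colors $1$, $2$ and $3$ each contain a single project, a copy of $(o,1)$, $(o,3)$ and $(o,5)$, respectively. Each other color contains a copy of every project of $K$. The agents of $K$ are retained, and they ignore colors. For each color we add one \emph{witness}, who approves exactly the projects of that color. We also add one agent who approves everything. Thus $n=n_0+501$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D=97\cdot(10^7M)^{\lceil1/\delta\rceil}$ and write $\varepsilon=n^{-\delta}$. For fixed $\delta$, the instance $I$ can be built in polynomial time. We have $D\le n\le6DM$, and hence
\begin{equation}\label{eq:eps}
\varepsilon\le\frac1{10^7M},\qquad 1\le\varepsilon n\le\frac{6D}{10^7}.
\end{equation}
In particular $C\varepsilon<1$.

For any outer assignment $\alpha$, the distribution $\x^\alpha/n_0$ gives each agent of $K$, and each of the three projects $(o,j)$, at least $U/n_0>\frac1{500}$. We can therefore divide its spending among copies so that each color receives exactly $\frac1{500}$. Call the result $\bar\x^\alpha$. The witnesses have disjoint approval sets, so $\bar\x^\alpha$ is optimal and $sw^*(I)=\frac1{500}$.

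Suppose that $\varphi$ is positive. By Lemmas~\ref{lem:Jyes} and~\ref{lem:Kyes}, some $\x^\alpha$ is stable. Let $\x^*$ be a Pareto efficient distribution that gives every agent at least as much as $\bar\x^\alpha$. It is optimal. Suppose that a nonempty group $S$ violates the strong form of CFS for $\x^*$, using the budget $s=|S|/n$. If $S$ contains the last agent added, who has utility $1$, then $s=1$ and $S=N$, contrary to Pareto efficiency. Otherwise $S$ consists of a set $S_0$ of agents of $K$ and a set $S_1$ of witnesses. Stability of $\x^\alpha$ gives $|S_0|\le n_0s$, and disjointness of the colors gives $|S_1|\le500s$. So $ns=|S|\le(n-1)s$, which is impossible. This proves (a).

Suppose that $\varphi$ is negative, and let $\bar\x$ satisfy $\varepsilon$-CFS. Forget the colors and multiply by $n_0$ to obtain an allocation $\x$ of $K$. By Proposition~\ref{prop:cost}, every group $S$ in $K$ has
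\[
\cost_S(\x)\ge(1-\varepsilon)\frac{n_0}n|S|\ge|S|-\varepsilon n-501\ge|S|-502\,\varepsilon n .
\]
Thus $\x$ is $\eta$-stable for $\eta=502\,\varepsilon n$, and $\eta\le D/720$ by \eqref{eq:eps}. By Lemma~\ref{lem:Kno}, one of the first three witnesses has utility less than $20\eta/n_0$. Since $n\le\frac32n_0$,
\[
\nsw(I,\bar\x)<500\cdot20\cdot502\cdot\tfrac32\,\varepsilon<C\varepsilon .
\]
This proves (b).
\end{proof}

Taking $\delta=1$ and using Proposition~\ref{prop:member}, we obtain the following.

\begin{corollary}
Deciding whether $\POF_{\rm CFS}(I)=1$ is $\Sigma_2^p$-complete. It is $\Sigma_2^p$-hard to distinguish $\POF_{\rm CFS}(I)=1$ from $\POF_{\rm CFS}(I)<C/n$.
\end{corollary}

\section{Guarantees for voting rules}\label{sec:rules}

A voting rule $f$ assigns a distribution to every instance. We evaluate it only on the instances where CFS is compatible with optimal welfare:
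\[
\kappa_n(f)=\inf\{\nsw(I,f(I)) : I\text{ has $n$ agents and }\POF_{\rm CFS}(I)=1\}.
\]
This is at least the efficiency guarantee of \cite{TWZ}, which takes the worst case over all instances with $n$ agents. A rule that returns a best CFS distribution has $\kappa_n=1$. NASH is far from this.

\begin{proposition}\label{prop:nash}
For even $n$, we have $\frac2n-\frac1{n^2}\le\kappa_n(\mathrm{NASH})\le\frac4{n+2}$.
\end{proposition}
\begin{proof}
Tang \emph{et al.} \cite{TWZ} prove the lower bound on every instance. For the upper bound, let $n/2$ agents approve only $p_1$, one agent approve only $p_2$, and the others approve both. The distribution $(\frac12,\frac12)$ is optimal. A group that strictly improves on it must have more than $n/2$ members, none of whom approves both projects. It must then spend more than $\frac12$ on each project, which is impossible. So the price of CFS is $1$. NASH maximizes $x(p_1)^{n/2}x(p_2)$ and thus spends $\frac2{n+2}$ on $p_2$.
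\end{proof}

Rules computed by algorithms are assumed to return rational distributions. The next theorem covers all CFS rules by taking $\delta=1$. It also covers rules that meet CFS only up to a small error, such as numerical implementations of NASH.

\begin{theorem}\label{thm:rules}
Fix a rational $\delta\in(0,1]$, and let $f$ satisfy $n^{-\delta}$-CFS. If $f$ is computable in polynomial time, then $\kappa_n(f)\le Cn^{-\delta}$ for infinitely many $n$, unless $\mathrm P=\mathrm{NP}$. If $f$ is computable in polynomial time with an NP oracle, the same holds unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.
\end{theorem}
\begin{proof}
Suppose that $\kappa_n(f)>Cn^{-\delta}$ for all large $n$. For all but finitely many formulas $\varphi$, the instance $I$ of Theorem~\ref{thm:main} then satisfies $\nsw(I,f(I))>Cn^{-\delta}$ if and only if $\varphi$ is positive. Evaluating $f$ therefore decides a $\Sigma_2^p$-complete problem.
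\end{proof}

A matching rule follows from the standard first-order argument for the Nash product \cite{FGM}, after reserving part of the budget for EGAL. We include the proof for completeness.

\begin{theorem}
Fix a rational $\delta\in(0,1]$. There is a polynomial-time rule $f$ that satisfies $n^{-\delta}$-CFS and has $\nsw(I,f(I))\ge n^{-\delta}/4$ on every instance.
\end{theorem}
\begin{proof}
Let $\varepsilon=n^{-\delta}$ and choose a power of two $\gamma\in[\varepsilon/4,\varepsilon/2]$. Compute an optimal distribution $\x^E$ by linear programming; all its utilities are at least $1/n$. For distributions $\y$ define the concave function
\[
\Phi(\y)=\frac1n\sum_{i\in N}\ln u_i\big((1-\gamma)\y+\gamma\x^E\big).
\]
By convex programming, find in polynomial time a rational distribution $\y$ that maximizes $\Phi$ up to an additive error of $\gamma^4/(2n^2)$. Return $\x=(1-\gamma)\y+\gamma\x^E$. Clearly $\nsw(I,\x)\ge\gamma$.

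Let $\z$ be any distribution. The second derivative of $t\mapsto\Phi(\y+t(\z-\y))$ on $[0,1]$ is at least $-n^2/\gamma^2$. Its derivative at $0$ is therefore at most $\gamma$, since otherwise the step $t=\gamma^3/n^2$ would gain more than $\gamma^4/(2n^2)$. As $(1-\gamma)u_i(\y)\le u_i(\x)$, this gives
\[
\frac1n\sum_{i\in N}\frac{u_i(\z)}{u_i(\x)}\le\frac{1+\gamma}{1-\gamma}\le\frac1{1-\varepsilon}.
\]
If all members of a nonempty group $S$ strictly preferred $(1-\varepsilon)\frac{|S|}n\z$ to $\x$, their terms alone would make the left side exceed $\frac1{1-\varepsilon}$. Hence $\x$ satisfies $\varepsilon$-CFS.
\end{proof}

\section{Conclusion}

The $\Theta(1/n)$ guarantee proved by Tang \emph{et al.} \cite{TWZ} for NASH is optimal in order for two separate reasons. On some instances the core contains nothing better, as they showed. On others it contains an egalitarian optimum, yet no polynomial-time core-selecting rule guarantees more than $O(1/n)$ on these instances unless $\mathrm P=\mathrm{NP}$. The second obstacle distinguishes CFS from UFS, GFS, IMP and AFS, which have the same worst-case order but admit efficient rules that return a best fair distribution on every instance.

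Two questions remain. Our reduction runs in polynomial time only when $\varepsilon$ is inverse polynomial in $n$, so it does not settle the best efficient guarantee for $\varepsilon$-CFS when $\varepsilon$ is a small constant. It would also be interesting to know whether the worst-case utilitarian price of the core \cite{MPS} is likewise a threshold for efficient approximation.

\end{document}
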